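# HOMOPHILY ALONE SUFFICES: OPTIMAL NONLINEAR DIMENSION REDUCTION IN NETWORKS WITH AN ARBITRARY MONOTONE LINK

Claude

*Autonomous unpublished manuscript*

*Abstract:* Network-supervised dimension reduction seeks a map of the nodal covariates under which nearby nodes connect more strongly. We show that this principle alone allows the map to be estimated at the minimax rate of a fully specified model. The expected edge weight is an unknown nonincreasing function of distance in a reduced space of dimension at least two. This link need not be continuous or strictly monotone, and may be a single step. The main tool is a rigidity inequality: the proportion of comparisons that a configuration gets wrong across one fixed distance is comparable to its squared distance from the truth. With about $N$ conditionally independent edges and kernel eigenvalues of order $k^{-2\alpha}$, a polynomial-time algorithm has error $N^{-\alpha/(2\alpha+1)}$. Without covariates, its error is the inverse square root of the average degree. Matching lower bounds hold even when the link is known.

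*Key words and phrases:* Geometric rigidity, Homophily, Latent distance model, Minimax rate, Nonlinear dimension reduction, Rank estimation.

## 1. Introduction

Networks are often recorded together with attributes of their nodes, and usually only a few combinations of these attributes determine who connects to whom. Zhao et al. (2022) let the network choose linear combinations. Wang, Zheng and Zhao (in press), hereafter WZZ, extended the idea to nonlinear maps $f$ with coordinates in a reproducing kernel Hilbert space (RKHS). Their method, Net-NDR, rests on homophily (McPherson et al., 2001): the weight $w_{ij}$ tends to decrease with the distance between $f(X_i)$ and $f(X_j)$. The form of the decrease is left unspecified.

Two questions remain. The first is whether homophily alone determines the map that generated the network. The asymptotic theory of WZZ concerns the eigenfunctions of their population criterion, which span the generating map only under further conditions. Section 4 shows that they fail to do so already for a Gaussian link. The second question is the cost of leaving the link unspecified. The best rate in WZZ is about $n^{-1/4}$, although a dense network on $n$ nodes contains of order $n^2$ observations.

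We answer both questions for reductions of dimension $r\ge 2$.

First, we prove a finite-sample rigidity inequality (Theorem 1). A configuration that approximately separates the pairs closer than some distance $t$ from the other pairs must be close to a similar copy of the truth. The inequality is two-sided and holds for all configurations at once, down to the scale $\log n/n$. A monotone link is a mixture of steps, so the inequality covers all monotone links together.

Second, we show that minimizing the sum of the *ranks* of the edge lengths satisfies an oracle inequality (Theorem 2). The network may be sparse, the edges may be dependent, and the link is never estimated.

Third, we give a polynomial-time algorithm and matching lower bounds (Theorems 3 and 4). In the minimax sense, not knowing the link costs only a constant factor.

### 1.1 Related works

**Rank and metric learning.** Rank estimators for monotone index models are due to Han (1987) and Cavanagh and Sherman (1998). Our criterion is that of the latter paper, applied to pairwise distances. The new difficulty is to prove its curvature when the link is not smooth and the parameter is a whole configuration. Our iteration borrows from pairwise differencing (Honoré and Powell, 2005) and the Isotron (Kalai and Sastry, 2009). Jain et al. (2017) recover a linear metric from comparisons with a given link, and Tatli et al. (2025) study metric learning in an RKHS. Wang et al. (2020) use ranks to compare two latent distance graphs with unknown links.

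**Ordinal embedding and rigidity.** Recovering points from the order of their distances goes back to Shepard (1962). For noiseless comparisons, Kleindessner and von Luxburg (2014) proved consistency, and Arias-Castro (2017) obtained errors of the order of the sample spacing. Beckman and Quarles (1953) proved that a self-map of $\mathbb R^r$, $r\ge2$, that preserves one distance is an isometry. Lemma 3 adapts the classical simplex constructions for that theorem. Theorem 1 is a quantitative version for random points, in the spirit of the rigidity estimate of Friesecke et al. (2002).

**Latent geometry.** Dani et al. (2021) reconstruct threshold graphs on uniform points. On the circle, Giraud et al. (2023) obtain the rate $(\log n/n)^{1/2}$ under bi-Lipschitz conditions. For unknown bi-Lipschitz links in dimension $r$, Fefferman et al. (2025) obtain $n^{-1/(2r+2)}$. Huang et al. (2026) obtain $(n\rho)^{-2/(r+5)}$, where $n\rho$ is the order of the average degree. These two rates hold up to logarithms, for curved spaces and the maximal distance error. We treat flat space and root mean squared error. There we obtain the optimal rate $(n\rho)^{-1/2}$ for every $r\ge2$, with no regularity of the link.

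### 1.2 Organization and notations

Section 2 gives the model and the method, Section 3 the main results, and Section 4 the relation to other methods. All proofs are in the Supplementary Materials below.

**Notations.** A *configuration* is a list $V=(V_1,\dots,V_n)$ of points of $\mathbb R^r$. We write $|\cdot|$ for a Euclidean or Hilbert norm, and put
$$\langle V,V'\rangle=n^{-1}\sum_iV_i^\top V_i',\qquad \|V\|^2=\langle V,V\rangle,\qquad \|V\|_\infty=\max_i|V_i|.$$
The same notation applies to lists of scalars. For $e=(i,j)$, put $V_e=V_i-V_j$.

The symbols $\mathsf P,\mathsf E$ refer to two independent uniform ordered pairs $e=(i,j)$ and $e'$ of distinct nodes, with the data fixed. The symbols $\mathsf P',\mathsf E'$ average over $e'$ only. A *similarity* is a map $z\mapsto aOz+b$ with scale $a>0$ and $O$ orthogonal. Put $b_n=\log n/n$. Positive constants $c,C$ depend only on the fixed quantities in the assumptions.

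## 2. Methodology

### 2.1 Data and assumptions

We observe i.i.d. covariates $X_1,\dots,X_n$ and a symmetric matrix $W=(w_{ij})$ with zero diagonal and entries in $[0,1]$. The target is $U_i=f(X_i)\in\mathbb R^r$. Write $T_e=|U_e|$. The quantities $r\ge2$, $\Omega$, $\Lambda$, $0<t_0<t_1$ and $\kappa>0$ below are fixed, while $f$, $h$, $\rho$ and $\chi$ may vary with $n$.

**Assumption 1.** *The law $\mu$ of $U_1$ has a density that lies in $[\Lambda^{-1},\Lambda]$ on a connected open set $\Omega$ of diameter at most one, and vanishes elsewhere. The set $\Omega$ contains a ball of radius $5t_1$. Each point of $\Omega$ is the vertex of a cone in $\Omega$ with length $2t_1$ and a fixed opening angle.*

After rescaling, every bounded connected Lipschitz domain qualifies for small $t_1$. For a convex domain, $t_1$ may be one fifth of the inradius.

**Assumption 2 (Homophily).** *For some $\rho\in(0,1]$ and some right-continuous nonincreasing $h:[0,\infty)\to[0,1]$ with $h(t_0)-h(t_1)\ge\kappa$,*
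$$E(w_{ij}\mid X_1,\dots,X_n)=\rho\,h(T_{ij}).$$

**Assumption 3.** *The unordered pairs can be split into $\chi$ groups such that the weights within each group are independent given the covariates. Moreover, $N:=\binom n2\rho/\chi\to\infty$.*

**Remark 1.** For conditionally independent edges, $\chi=1$ and $N$ has the order of the expected number of edges. It may be much smaller than $n$. The complete graph is a union of at most $n$ matchings. Hence the conditional independence property of WZZ, taken given the covariates, yields $\chi\le n\,m_{\rm net}$ in their notation.

Since $h$ is unknown, $U$ can be determined only up to a similarity. Our loss is
$$d(V)^2=\inf_S\frac1n\sum_{i=1}^n\big(|SV_i-U_i|\wedge1\big)^2,$$
where $S$ ranges over similarities.

### 2.2 A rank criterion under the homophily principle

The normalized rank of the length of $e$ in a configuration $V$ is
$$F_e(V)=\mathsf P'(|V_{e'}|<|V_e|)+\tfrac12\mathsf P'(|V_{e'}|=|V_e|).$$
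We propose to minimize
$$\hat R(V)=\rho^{-1}\mathsf E\{w_eF_e(V)\},$$
whose conditional mean is $R(V)=\mathsf E\{h(T_e)F_e(V)\}$. The minimizer does not depend on $\rho$. Define
$$Q_t(V)=\mathsf P\big(T_e<t\le T_{e'},\ |V_e|\ge|V_{e'}|\big),$$
the proportion of comparisons across the distance $t$ that $V$ gets wrong. Let $\nu$ be the measure with $\nu((a,b])=h(a)-h(b)$. It has mass at most one, and $\nu([t_0,t_1])\ge\kappa$.

**Proposition 1.** *For a configuration $V$ in any dimension,*
$$\tfrac12\int Q_t(V)\,\nu(dt)\le R(V)-R(U)\le\int Q_t(V)\,\nu(dt).$$

Thus the truth minimizes $R$ for every link and every covariate distribution.

### 2.3 Estimation in polynomial time

We consider two settings. Each specifies a subspace $\mathcal S\subset\mathbb R^n$ and a target accuracy $\delta_n$.

**(K) Kernel setting.** The covariates have a fixed law with full support on a compact metric space. The coordinates of $f$ have norm at most $B_0$ in the RKHS $\mathcal H$ of a fixed continuous kernel $\mathcal K\le1$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $(\mathcal K(X_i,X_j)/n)$. Choose $D<n$ with $D\to\infty$ and $D=o(N)$. Let $\mathcal S$ be spanned by the constant vector and the top $D$ eigenvectors, and put
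$$\delta_n^2=\hat\lambda_{D+1}+(D+\log^2N)/N.$$

**(L) Latent setting.** The covariates are not observed, $\chi=1$ and $n\rho\ge\log n$. Put $\mathcal S=\mathbb R^n$, $D=n$ and $\delta_n^2=n/N$.

**Algorithm 1.** The tuning constants $\epsilon,\epsilon_0,\dots,\epsilon_3,\eta,\gamma,C_0,C_1$ do not depend on $n$, $f$ or $h$. Medians are lower medians, taken coordinatewise.

*Step 1 (pilot).*

1. In (K), put $Y_i=\mathcal K(X_i,\cdot)$. In (L), let $Y_i$ be the projection of the $i$th column of $W/(\sqrt n\rho)$ onto the eigenvectors of $W/(n\rho)$ whose eigenvalues have modulus at least $\epsilon_3$.
2. Group the $Y_i$ of norm at most 2 into the Voronoi cells of a maximal $\epsilon_1$-separated subset. The other nodes form one more cell.
3. Minimize $\hat R$ over configurations that are constant on cells and take values in $\epsilon_1\mathbb Z^r\cap[-2,2]^r$.
4. Replace the value at each node $i$ by the median over $\{j:|Y_j-Y_i|\le\epsilon_2\}$.
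5. Center at the median, rescale to median norm one, and project each point onto the ball of radius $C_1$. Call the result $V^0$.

*Step 2 (refinement).* Put $\mathcal D=\{V:\|V-V^0\|_\infty\le\epsilon_0\}$ and $\mathcal C=\mathcal D\cap\mathcal S^r$. Start from $V=V^0$ and $\delta=2\epsilon$. While $\delta\ge C_0\delta_n$, do the following.

1. Compute
$$s_e=\frac1{\rho\delta}\mathsf E'\Big[(w_{e'}-w_e)\,\mathbb I\big(\big||V_e|-|V_{e'}|\big|\le\delta\big)\Big],\qquad G_i=\frac1{n-1}\sum_{j\ne i}s_{ij}(V_i-V_j).\tag{2.1}$$
2. Project $V+\eta G$ onto $\mathcal C$.
3. Round its coordinates in an orthonormal basis of $\mathcal S^r$ to multiples of $\gamma\delta/(\dim\mathcal S^r)^{1/2}$, and project onto $\mathcal D$. This is the new $V$.
4. Replace $\delta$ by $(1-\gamma)\delta$.

*Output:* the last configuration, $\hat V$.

With probability tending to one, the pilot compares a bounded number of candidates. The refinement has $O(\log N)$ rounds, each requiring a sort and convex projections. An upper bound of the right order can replace $\rho$, since the ratio can be absorbed into $h$.

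## 3. Asymptotic analyses

### 3.1 Rigidity at a single distance

**Theorem 1.** *Under Assumption 1, for large $n$, the following holds with probability at least $1-1/n$. Every configuration $V$ satisfies*
$$Q_t(V)\le C\{d(V)^2+b_n^2\}\quad\text{for all }t>0,\tag{3.1}$$
$$d(V)^2\le C\{Q_t(V)+b_n^2\}\quad\text{for all }t\in[t_0,t_1].\tag{3.2}$$
*Consequently, uniformly over $V$ and over the links of Assumption 2,*
$$R(V)-R(U)+b_n^2\asymp d(V)^2+b_n^2.\tag{3.3}$$

Nothing is assumed about $V$: it need not be bounded, come from a smooth map, or lie near $U$. For example, any configuration with the same threshold graph as $U$ at one distance $t\in[t_0,t_1]$ has $d(V)\le C\log n/n$. This is far below the sample spacing $n^{-1/r}$.

### 3.2 Convergence rates

**Theorem 2.** *Under Assumptions 1–3, let $\mathcal G$ be a finite set of configurations determined by the covariates, and let $y>0$. For large $n$, with probability at least $1-1/n-2e^{-y}$, all $V,V'\in\mathcal G$ with $\hat R(V)\le\hat R(V')$ satisfy*
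$$d(V)^2\le C\Big\{d(V')^2+\frac{\log|\mathcal G|+y}{N}+b_n^2\Big\}.$$

Suppose that $f$ lies in a class with a sup-norm $\delta$-net of size at most $\exp(N\delta^2)$, where $N\delta^2\ge1$. Minimizing $\hat R$ over the net then gives error $O_p(\delta+b_n)$. Apart from $b_n$, this is the usual bound for regression with $N$ noisy observations of $f$ itself.

**Theorem 3.** *Under Assumptions 1–3, in setting (K) or (L), the tuning constants can be chosen so that the following holds with probability tending to one, uniformly in $f$ and $h$. Algorithm 1 runs in polynomial time and*
$$\inf_S\|S\hat V-U\|\le C\delta_n.$$
*In (L), the error is $O_p\{(n\rho)^{-1/2}\}$. In (K), suppose that the Mercer eigenvalues satisfy $\lambda_k\le Ck^{-2\alpha}$ with $\alpha>1/2$. Then $D\asymp N^{1/(2\alpha+1)}$ gives the error $O_p(N^{-\alpha/(2\alpha+1)})$.*

### 3.3 Optimality

**Theorem 4.** *Let the edges be conditionally independent Bernoulli variables with the known link $h(t)=(2-t)_+/4$. Let $N\to\infty$, $a=r^{-1/2}$ and $\Omega=(0,a)^r$.*

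*(a) Let $X_i$ be uniform on $[0,a]^p$ with $p\ge r$. Let $\mathcal H$ be the Sobolev space of integer order $\beta>p/2$, and let $B_0,\Lambda$ be large enough. For large $n$, every estimator satisfies*
$$\sup_fP\{d(\hat V)\ge cN^{-\beta/(2\beta+p)}\}\ge1/2,$$
*where $f$ ranges over the maps allowed by (K) and Assumption 1.*

*(b) In (L), let $U_i$ be uniform on $\Omega$. For large $n$, every estimator satisfies $P\{d(\hat V)\ge c(n\rho)^{-1/2}\}\ge1/2$.*

The Sobolev space has $\alpha=\beta/p$, so both bounds match Theorem 3.

**Remark 2 (Scope).** The results concern the reduced covariates at the observed nodes, with $r$ given. Optimality is claimed only for $\chi=1$. Several constants come from compactness arguments and are not explicit, so Algorithm 1 establishes tractability but is not a tuned procedure.

## 4. Connection with other methods

### 4.1 Relation to Net-NDR

In the notation of WZZ, (2.1) reads $G=L_SV/(n-1)$, where $L_S$ is the Laplacian of $(s_{ij})$. Net-NDR uses the fixed weights $s=1-2w$. It maximizes $E\{s|g(X)-g(X')|^2\}$ over $g\in\mathcal H^r$ subject to ${\rm cov}\{g(X)\}=I_r$. The weights in (2.1) instead compare each pair with pairs of about the same current length.

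Covariance constraints are known to distort embeddings (Goldberg et al., 2008). Here the distortion occurs for every admissible $\mu$.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $h(t)=e^{-t^2}$, and let $\mathcal H$ be dense in $L^2(P_X)$. Then no population maximizer of Net-NDR with $s=1-2w$ is an affine image of $f$.*

### 4.2 Relation to seriation

The condition $r\ge2$ is necessary. Let $U_i$ be uniform on $(0,1)$ and let $h=\mathbb I(\cdot<t)$. The map
$$g(u)=u+\frac{t}{4\pi}\sin\frac{2\pi u}{t}$$
is strictly increasing and satisfies $g(u+t)=g(u)+t$. Hence $g(U)$ and $U$ generate the same network, although $g$ is not affine. In dimension one, a further condition on the link is needed, such as that of Giraud et al. (2023).

## Supplementary Materials

### S1. Regular designs

Assume without loss of generality that $0\in\Omega$. Let $\mu_n$ be the empirical law of the $U_i$. Let $\sigma_t$ be surface measure on the sphere of radius $t$, with $\sigma_t=0$ for $t\le0$. For an interval $I$, let $A_I$ be the matrix with zero diagonal and off-diagonal entries $\mathbb I(T_{ij}\in I)/(n|I|)$.

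**Lemma 1.** *There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for large $n$, the following hold with probability at least $1-1/n$.*

*(R1) $|\mu_n(A)-\mu(A)|\le C\{(b_n\mu(A))^{1/2}+b_n\}$ for every Boolean combination $A$ of at most five balls.*

*(R2) $\|A_I-A_J\|_{\rm op}\le\omega(\tau)+C(b_n/b)^{1/2}$ whenever $I,J$ have length at least $b\ge b_n$ and lie in a common subinterval of $[-1,2]$ of length $\tau$.*

We call such a design $U$ *regular*.

*Proof.* (R1) is the relative deviation inequality for classes of finite VC dimension (Boucheron et al., 2005, Theorem 5.1). For large $C$ it fails with probability at most $n^{-20}$. Together with the density bounds and the cone condition, it gives
$$\mu_n\{v:\big||v-u|-y\big|\le b\}\le C(b+b_n)\quad\text{for all }u,y,b,\tag{S.1}$$
$$\mu_n\{v:|v-u|\in I\}\ge c|I|-Cb_n\quad\text{for }u\in\Omega,\ I\subset[t_0/4,2t_1].\tag{S.2}$$

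For (R2), put $k(z)=\mathbb I(|z|\in I)/|I|-\mathbb I(|z|\in J)/|J|$. Its Fourier transform is the average of $\hat\sigma_t$ over $I$ minus the average over $J$. For $t>0$ we have $\hat\sigma_t(\cdot)=t^{r-1}\hat\sigma_1(t\,\cdot)$. Since $r\ge2$, the continuous function $\hat\sigma_1$ vanishes at infinity. Thus $t\mapsto\hat\sigma_t$ is uniformly continuous on $[-1,2]$ in the sup norm. By Plancherel's theorem, the operator with kernel $k(u-v)$ has norm at most $\omega_0(\tau)$ on $L^2(\mu)$, where $\omega_0(0+)=0$.

Two known results transfer this bound to the sample.

* *Decoupling* (de la Peña and Montgomery-Smith, 1995). For Banach-valued $\varphi_{ij}$ and an independent copy $U'$,
$$P\Big\{\Big\|\sum_{i\ne j}\varphi_{ij}(U_i,U_j)\Big\|>y\Big\}\le CP\Big\{C\Big\|\sum_{i\ne j}\varphi_{ij}(U_i,U_j')\Big\|>y\Big\}.$$
* *Matrix Chernoff* (Tropp, 2015, Theorem 7.2.1). Let $z_1,\dots,z_n$ be independent vectors with $|z_i|^2\le L$, in any dimension. With probability at least $1-n^{-20}$,
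$$\Big\|\sum z_i\otimes z_i\Big\|_{\rm op}\le C\Big\|E\sum z_i\otimes z_i\Big\|_{\rm op}+CL\log n.$$
By projection, this also holds in a separable Hilbert space.

Apply the Chernoff bound to $n^{-1/2}k(\cdot-U_j')\in L^2(\mu)$, with $L=C/(nb)$. The Gram matrix of these vectors has norm at most $C\omega_0(\tau)^2+Cb_n/b$.

Given $U'$, the matrix $(k(U_i-U_j')/n)$ has independent rows. Their squared norms are at most $C/(nb)$ by (S.1) for $U'$, and their second moment matrices sum to that Gram matrix. A second application bounds the norm of this matrix by $C\omega_0(\tau)+C(b_n/b)^{1/2}$. Its diagonal has norm at most $2/(nb)$.

Decoupling and a union bound give (R2) for intervals with endpoints in $n^{-1}\mathbb Z$. By (S.1), rounding the endpoints of $I$ inward changes $A_I$ by a symmetric matrix with absolute row sums at most $Cb_n/b$. ∎

**Lemma 2.** *(a) Let $U$ be regular, $x_i\ge0$, $\|x\|\le\delta$ and $\delta\ge b_n$. Put $x_e=x_i\vee x_j$ and*
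$$M_y=\{e:|T_e-y|\le\delta+4x_e\}.$$
*Then the list $(\mathsf P(e\in M_y\mid i))_i$ has norm at most $C\delta$ for every $y$. In particular, $\mathsf P(e\in M_y)\le C\delta$.*

*(b) There is $c_1\in(0,t_0/2]$ with the following property. For $t\in[t_0,t_1]$, $u\in\Omega$, $u'\in\mathbb R^r$ and $x=|u-u'|\wedge1$, the set*
$$\begin{aligned}\mathcal L_t(u,u')={}&\{v:t-x\le|v-u|<t,\ |v-u'|>t+c_1x\}\\&\cup\{v:t\le|v-u|\le t+x,\ |v-u'|<t-c_1x\}\end{aligned}$$
*has $\mu$-measure at least $cx$.*

*Proof.* (a) Put $z_j=\delta+4x_j$ and $\phi_i=n^{-1}\sum_j\mathbb I(|T_{ij}-y|\le z_j)$. By (S.1), the conditional probability is at most $Cz_i+2\phi_i$. Expanding the square and keeping the larger of $z_j,z_k$ gives
$$\|\phi\|^2\le\frac2{n^3}\sum_{i,j,k}\mathbb I(|T_{ij}-y|\le z_j)\,\mathbb I(|T_{ik}-y|\le z_j)\le C\|z\|^2.$$
Here (S.1) is applied first to $k$ and then to $i$.

(b) For $\xi=u'-u\ne0$ and a unit vector $\theta$,
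$$|u+t\theta-u'|^2-t^2=|\xi|\big(|\xi|-2t\,\theta^\top\xi/|\xi|\big).$$
The last factor has modulus at least $c$ unless $\theta$ lies in a slab of width $c/t_0$. For small $c$, this slab contains at most half of the directions of the cone at $u$. In the other directions,
$$\big||u+t\theta-u'|-t\big|\ge c|\xi|/(2t+|\xi|)>2c_1x.$$
A radial segment of length $c_1x$ with endpoint $u+t\theta$ then lies in $\mathcal L_t(u,u')\cap\Omega$. Integrate over these directions. ∎

### S2. Rigidity of limit laws

Call a law of $(u,v)\in\Omega\times\mathbb R^r$ *admissible* if $u$ has a density $q$ as in Assumption 1. Let $\pi_u$ be the conditional law of $v$. Define the measures
$$\Sigma_s=q(u)q(u')\,du\,\sigma_s(du'-u)\,\pi_u(dv)\,\pi_{u'}(dv')$$
and the function $\ell=(v-v')^\top(u-u')$. Then $\int\Sigma_s\,ds$ is the law of two independent copies of $(u,v)$.

For bounded continuous $\varphi_1,\varphi_2$, we have $\Sigma_s(\varphi_1\otimes\varphi_2)=\int g_1(\sigma_s*g_2)$, where $g_k(u)=q(u)\int\varphi_k(u,v)\pi_u(dv)$ is square integrable. By the continuity of $\hat\sigma_s$, the map $s\mapsto\Sigma_s$ is weakly continuous.

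**Lemma 3.** *Consider an admissible law and $t\in[t_0,t_1]$.*

*(a) Suppose that two independent copies almost surely satisfy $|v-v'|\le t$ when $|u-u'|<t$, and $|v-v'|\ge t$ when $|u-u'|>t$. Then $v$ is almost surely the image of $u$ under a fixed isometry.*

*(b) Suppose that $\ell$ is constant $\Sigma_t$-almost everywhere. Then $v=(aI+\Theta)u+b$ almost surely, for some scalar $a$, skew matrix $\Theta$ and vector $b$.*

*Proof.* Rescale and translate so that $t=1$ and $B(0,5)\subset\Omega$. In (b), subtract a multiple of $u$ from $v$ so that the constant is zero. Call a pair *tight* if $|v-v'|=|u-u'|$ in (a), or if $\ell=0$ in (b).

By weak continuity, the set of $s$ for which a given closed condition holds $\Sigma_s$-almost everywhere is closed. Hence $\Sigma_1$-almost every pair is tight. In (a), we also have $v\ne v'$ $\Sigma_s$-almost everywhere for every $s>1$.

*Step 1: rigidity on a ball.* Take finitely many points within distance 4 of one of them, $z_0$. Rotate them uniformly at random, and translate them so that $z_0$ is uniform in $B(0,1/2)$. Attach an independent value $v\sim\pi_u$ to each resulting point $u$. The law of a pair at distance $s$ is absolutely continuous with respect to $\Sigma_s$. So almost surely all unit pairs are tight and, in (a), points more than 1 apart have different values.

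We use a gluing rule. Suppose that two nondegenerate $r$-simplices are mirror images in a common facet, that their apexes are more than 1 apart, and that all their edges are tight. On each simplex the values are given by a unique isometry in (a), or by a unique map $u\mapsto\Theta u+b$ in (b). These two maps coincide. In (a), they could otherwise differ only by the reflection in the facet, which would give the apexes equal values. In (b), a skew matrix that vanishes on a hyperplane is zero.

For $r\ge3$, fix $r-1$ points at mutual distance 1. The points at distance 1 from all of them form a circle of radius $\{r/(2r-2)\}^{1/2}$. Place $z_0,z_1,\dots,z_k$ along this circle at successive distances 1. The angle between successive points is $\arccos(1/r)$. Each pair $z_j,z_{j+1}$ spans a regular simplex with the fixed points, and the gluing rule applies to successive simplices.

For $r=2$, use instead a circle of radius $\sqrt3$ and its center. The angle is now $\arccos(5/6)$. Make each radius the long diagonal of a rhombus formed by two unit triangles. The gluing rule shows that the radii are tight. It then applies to the successive triangles with sides $\sqrt3,\sqrt3,1$.

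In both cases the pair $(z_0,z_k)$ is tight. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ (Niven, 1956), so the distances $|z_0-z_k|$ include a dense subset of $(0,1]$. Hence, for all $s\le1$, $\Sigma_s$-almost every pair with $u\in B(0,1/2)$ is tight.

Any two points of the support of the law over $B(0,1/2)$ are therefore tight. So on this ball $v$ is given by one isometry, or by one map $\Theta u+b$. Normalize this map to be the identity in (a) and zero in (b).

*Step 2: propagation.* Let $\Omega_0$ be the set of $u$ for which $\pi_u$ is the point mass at $u$ in (a), or at 0 in (b). For almost every $(u,v)$ and almost every unit $\theta$ with $u+\theta\in\Omega_0$, tightness says
$$2(v-u)^\top\theta=|v-u|^2\ \text{ in (a)},\qquad v^\top\theta=0\ \text{ in (b)}.$$
A set of directions of positive measure lies in no hyperplane, so $u\in\Omega_0$ whenever these $\theta$ have positive measure. By symmetry, $\mathbb I_{\Omega_0}(u)=\mathbb I_{\Omega_0}(u+\theta)$ for almost every $(u,\theta)$ with both points in $\Omega$.

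Fix $u_0\in\Omega$ and a unit $\theta_0$ with $u_0+\theta_0\in\Omega$. Every sufficiently fine mollification $g$ of $\mathbb I_{\Omega_0}$ satisfies $g(u)=g(u+\theta)$ on a fixed neighborhood of $(u_0,\theta_0)$. Differentiating in $u$ and in $\theta$ shows that $\nabla g(u)=\nabla g(u+\theta)$ is parallel to $\theta$. As $\theta$ can vary, $\nabla g(u)=0$. So $\mathbb I_{\Omega_0}$ is locally constant up to null sets, and connectedness finishes the proof. ∎

**Lemma 4.** *Take regular designs with $n\to\infty$, where $\mu$ may vary. Let $t_n\to t$ in $[0,1]$, $\delta\to0$ and $\delta/b_n\to\infty$. Let $V=U+\xi$, where $x_i=|\xi_i|\wedge1$ satisfies $\|x\|=O(\delta)$. Along a subsequence, the empirical law of $(U_i,\xi_i/\delta)$ converges weakly to an admissible law, and the following hold.*

*(a) The law under $\mathsf P$ of $\big((T_e-t_n)/\delta,\,U_i,\,\xi_i/\delta,\,U_j,\,\xi_j/\delta\big)$, multiplied by $\delta^{-1}$, converges vaguely to ${\rm Leb}\otimes\Sigma_t$.*

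*(b) Suppose that $t_n\in[t_0,t_1]$, $\|x\|\ge\delta/3$, and $v=0$ in the limit. For fixed $K\ge1$, let*
$$\mathcal B=\{(i,j):x_i>K\delta,\ U_j\in\mathcal L_{t_n}(U_i,V_i),\ x_j\le c_1x_i/2\}.$$
*Then $\mathsf E(x_i\mathbb I_{\mathcal B})\ge c\delta^2$ eventually, with $c$ independent of $K$.*

For $e\in\mathcal B$ we have $|T_e-t_n|\le x_i$. Moreover, $|V_e|$ lies on the other side of $t_n$, at distance more than $c_1x_i/2$.

*Proof.* Tightness follows from $\|x\|=O(\delta)$, and admissibility from (R1).

(a) It suffices to test against $\mathbb I_I\otimes\varphi_1\otimes\varphi_2$, with $I$ a bounded interval and $\varphi_k$ bounded and continuous. Up to a factor $n/(n-1)$, this gives $|I|\langle\varphi_1,A_{t_n+\delta I}\varphi_2\rangle$. By (R2), replacing the matrix by $A_{[t-\tau,t+\tau]}$ costs at most $C\omega(2\tau)+o(1)$. The new expression converges to $|I|$ times the average of $\Sigma_s(\varphi_1\otimes\varphi_2)$ over $|s-t|\le\tau$. Let $\tau\to0$.

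(b) Since $v=0$, we have $\mathsf E(x_i^2;x_i\le K\delta)=o(\delta^2)$. Without the condition on $x_j$, the claim therefore follows from Lemma 2(b) and (R1).

For dyadic $\lambda\in[\delta,1]$, let $J_\lambda=\{i:x_i>c_1\lambda/4\}$ and $z_\lambda=|J_\lambda|/n$. Then $\max_\lambda z_\lambda\to0$. The condition on $x_j$ removes at most
$$\sum_\lambda\lambda\,\mathsf P(|T_e-t_n|\le\lambda,\ i,j\in J_\lambda).$$
For fixed small $\tau>0$, each probability is at most
$$C\lambda z_\lambda\{\omega(2\tau)+(b_n/\delta)^{1/2}+z_\lambda/\tau\}.$$
For $\lambda\le\tau$ this follows from (R2), by comparison with $A_{[t_n-\tau,t_n+\tau]}$. For $\lambda>\tau$ it follows from the trivial bound $Cz_\lambda^2$. Since $\sum\lambda^2z_\lambda\le C\|x\|^2$ and $\tau$ is arbitrary, the amount removed is $o(\delta^2)$. ∎

### S3. Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1.* Let $\psi(z)=\mathbb I(z>0)+\frac12\mathbb I(z=0)$, so that $\psi-\frac12$ is odd. Symmetrizing in $e,e'$ gives
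$$R(V)-R(U)=\mathsf E\big[\{h(T_e)-h(T_{e'})\}\,\mathbb I(T_e<T_{e'})\,\psi(|V_e|-|V_{e'}|)\big].$$
On $\{T_e<T_{e'}\}$, substitute $h(T_e)-h(T_{e'})=\int\mathbb I(T_e<t\le T_{e'})\,\nu(dt)$. ∎

*Proof of Theorem 1.* We prove the inequalities for regular designs. Write $V=U+\xi$ and $x_i=|\xi_i|\wedge1$, after applying a similarity to $V$.

For (3.1), choose the similarity so that $\|x\|\le d(V)+b_n$. Since all $T_e\le1$,
$$T_e\le T_{e'}\ \text{ and }\ |V_e|\ge|V_{e'}|\quad\Longrightarrow\quad T_{e'}-T_e\le4(x_e\vee x_{e'}).\tag{S.3}$$
On the event defining $Q_t$, let $i$ be a node attaining this maximum. Both $T_e$ and $T_{e'}$ are then within $4x_i$ of $t$. By (S.1), $Q_t\le C\,\mathsf E(x_i+b_n)^2$.

Suppose that (3.2) fails. Then there are regular designs, $t_n\to t$ in $[t_0,t_1]$, and configurations with $\delta=d(V)$ and
$$Q_{t_n}(V)+b_n^2=o(\delta^2).$$
We pass to subsequences freely.

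*Step 1: $\delta\to0$.* Put $\zeta=Q_{t_n}^{1/2}+1/n$. Let $s$ be the largest number with $\mathsf P(T_e<t_n,|V_e|\ge s)\ge\zeta$. Then
$$\mathsf P(T_e<t_n,\ |V_e|>s)<\zeta,\qquad \mathsf P(T_e\ge t_n,\ |V_e|\le s)\le Q_{t_n}/\zeta\le\zeta.$$
Increase $s$ slightly without changing these events, so that $s>0$. Rescale $V$ so that $s=t_n$.

Any two small balls in $\Omega$ are joined by a finite chain of balls in $\Omega$ in which points of successive balls are less than $t_0$ apart. Choose a uniform node in each ball. With probability $1-o(1)$, all successive pairs have $|V_e|\le t_n$. Finitely many small balls carry almost all the mass, so $|V_e|$ is tight under $\mathsf P$.

After a translation of $V$, the empirical law of $(U_i,V_i)$ therefore has a weak limit. This limit satisfies the hypothesis of Lemma 3(a). Hence $\delta\to0$.

*Step 2: errors of order $\delta$.* Now choose the similarity so that $\|x\|\le2\delta$, and apply Lemma 4. Write $y=(T_e-t_n)/\delta$. Uniformly on compact sets of the rescaled variables,
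$$|V_e|=t_n+\delta\{y+\ell/t+o(1)\}.\tag{S.4}$$
By Lemma 4(a),
$$0=\lim\frac{Q_{t_n}}{\delta^2}\ge\iint{\rm Leb}\{(y,y'):y<0<y',\ y+\ell/t>y'+\ell'/t\}\,d\Sigma_t\,d\Sigma_t=\frac1{2t^2}\iint(\ell-\ell')_+^2\,d\Sigma_t\,d\Sigma_t.$$
So $\ell$ is constant, and $v=(aI+\Theta)u+b$ by Lemma 3(b).

Apply to $V$ the similarity $z\mapsto e^{-\delta(aI+\Theta)}z-\delta b$. The new limit is $v=0$, and the new errors satisfy $\|x\|=O(\delta)$. They also satisfy $\|x\|\ge\delta$, by the definition of $d$.

*Step 3: rare large errors.* Apply Lemma 4(b) with $K=1$. Let $e\in\mathcal B$ with $T_e<t_n$. Every $e'$ with
$$T_{e'}\in[t_n,t_n+c_1x_i/4],\qquad x_{e'}\le c_1\delta/8$$
satisfies $|V_{e'}|<|V_e|$. Only $o(n)$ nodes have $x>c_1\delta/8$, so these $e'$ have mass at least $cx_i$ by (S.1) and (S.2). The case $T_e\ge t_n$ is symmetric. Hence
$$Q_{t_n}\ge c\,\mathsf E(x_i\mathbb I_{\mathcal B})\ge c\delta^2,$$
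a contradiction. Finally, (3.3) follows from Proposition 1. ∎

*Proof of Theorem 2.* Condition on covariates with a regular design. For symmetric weights $|a_e|\le1$, put
$$Z(a)=\mathsf E[\{w_e/\rho-h(T_e)\}a_e].$$
For $|z|\le1$ we have $\log E\exp\{z(w_e-Ew_e)\}\le z^2\rho$. Hölder's inequality over the $\chi$ groups, as in Janson (2004), gives $\log Ee^{\theta NZ(a)}\le\theta^2N\,\mathsf Ea_e^2$ for $|\theta|\le1$. Thus
$$P\big\{|Z(a)|>\theta\,\mathsf Ea_e^2+y/(\theta N)\big\}\le2e^{-y},\qquad0<\theta\le1.\tag{S.5}$$

Take $a_e=F_e(V)-F_e(U)$, so that $\hat R(V)-\hat R(U)=R(V)-R(U)+Z(a)$. By (S.3), (S.1) and Lemma 2(a), we have $|a_e|\le C\{x_e+d(V)+b_n\}$. Hence $\mathsf Ea_e^2\le C\{d(V)^2+b_n^2\}$.

Use (S.5) with a small constant $\theta$, a union bound, and (3.3). With $\zeta=(\log|\mathcal G|+y)/N+b_n^2$, every $V\in\mathcal G$ satisfies
$$c\,d(V)^2-C\zeta\le\hat R(V)-\hat R(U)\le C\,d(V)^2+C\zeta.\qquad∎$$

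### S4. Proof of Theorem 3

In both settings, $\delta_n\to0$, $b_n\le C\delta_n$ and $D+\log N\le CN\delta_n^2$.

**Lemma 5.** *For each $\epsilon>0$, the pilot can be tuned so that the following holds with probability tending to one. There are a similarity $S_0$ and a set $\mathcal O$ of at most $C_\epsilon\delta_n^2n$ nodes, empty in (K), such that*
$$|V_i^0-S_0U_i|\le\epsilon\quad\text{for }i\notin\mathcal O.$$
*The scale of $S_0$, its reciprocal, $\|S_0U\|_\infty$ and $C_1$ are bounded independently of $\epsilon$. Given the covariates, $V^0$ lies in a set of at most $C_\epsilon^D$ configurations.*

*Proof.* We first check that the number of cells is bounded and that the nodes outside $\mathcal O$ have two properties.

(P1) $|Y_i|\le2$ and $T_{ij}\le C(|Y_i-Y_j|+\epsilon_1)$.

(P2) If $4\epsilon_1\le\epsilon_2$, then at least $m(\epsilon_2)n$ nodes $j$ satisfy $|Y_i-Y_j|\le\epsilon_2$. Here $m(\epsilon_2)>0$ does not depend on $\epsilon_1$.

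In (K), (P1) follows from the reproducing property. The other two claims follow from compactness, full support and the law of large numbers.

In (L), put $A=W/(n\rho)$ and $\bar A=(h(T_{ij})/n)$. A symmetric matrix with independent centered entries, bounded by one and of variance at most $\rho$, has norm at most $C(\sqrt{n\rho}+\sqrt{\log n})$ with probability tending to one (Bandeira and van Handel, 2016). So $\|A-\bar A\|_{\rm op}\le C(n\rho)^{-1/2}$. Since $\|\bar A\|_F\le1$, the projection $\Pi$ used by the pilot has rank at most $4/\epsilon_3^2$. Also $\|(I-\Pi)\bar A\|_{\rm op}\le2\epsilon_3$.

Let $p_i$ be the $i$th column of $\sqrt n\bar A$, so that $|p_i|\le1$. We have
$$\frac1n\sum_k|h(T_{ik})-h(T_{jk})|=\int\mu_n\{B(U_i,t)\triangle B(U_j,t)\}\,\nu(dt).$$
Lemma 2(b), (R1) and (S.1) then give
$$cT_{ij}-Cb_n\le|p_i-p_j|\le C(T_{ij}+b_n)^{1/2}.\tag{S.6}$$

For fixed small $\tau$, compare $p_i$ with the average of $p_j$ over the nodes with $T_{ij}\le\tau$. There are at least $c\tau^rn$ such nodes, so for every $i$,
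$$|(I-\Pi)p_i|\le C\tau^{1/2}+C\epsilon_3\tau^{-r/2}.$$
Choose $\tau$ and then $\epsilon_3$ to make this at most $\epsilon_1/2$. Moreover,
$$n^{-1}\sum_i|Y_i-\Pi p_i|^2=\|\Pi(A-\bar A)\|_F^2\le C\epsilon_3^{-2}\delta_n^2.$$
So $\mathcal O=\{i:|Y_i-p_i|>\epsilon_1\}$ has the stated size. Properties (P1) and (P2) follow from (S.6), and the rank bound limits the number of cells.

By (P1), some candidate has $d\le C\epsilon_1$. Apply Theorem 2 with $\mathcal G$ equal to the candidate set in (K), and to all grid-valued configurations in (L). In both cases $\log|\mathcal G|=o(N)$, so the selected candidate $V'$ has $d(V')\le C\epsilon_1$. Hence, for some similarity $S$, all but $C(\epsilon_1/\epsilon_2)^2n$ nodes satisfy $|SV_j'-U_j|\le\epsilon_2$. Choose $\epsilon_1$ so that this number is below $m(\epsilon_2)n/3$.

If a ball contains more than half of a set of points, their median is within $\sqrt r$ radii of its center. The local medians $V''$ therefore satisfy $|SV_i''-U_i|\le C\epsilon_2$ for $i\notin\mathcal O$.

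By (R1), a ball containing a third of the $U_i$ has radius at least $c$. The final normalization thus produces an $S_0$ with the stated bounds. Take $C_1$ large and $\epsilon_2=c\epsilon$. Finally, $V^0$ is a function of $V'$ and the covariates in (K), and of the grid-valued $V''$ in (L). This gives the count. ∎

Let $\bar G$ be defined by (2.1) with $w_e$ replaced by $\rho h(T_e)$.

**Lemma 6.** *Let $U^*=SU$ be a similar copy of a regular design that is nearest to $V$ in $\|\cdot\|$. Suppose that $\|V\|_\infty$, $\|U^*\|_\infty$, the scale of $S$ and its reciprocal are bounded by a fixed constant. There is $\epsilon_0>0$ with the following property. If $\xi=V-U^*$ satisfies $\|\xi\|\le\delta$ and*
$$\delta+b_n/\delta+\delta^{-2}\,\mathsf E(|\xi_i|^2;\ |\xi_i|>2\epsilon_0)\le\epsilon_0,\tag{S.7}$$
*then $\|\bar G\|\le C\delta$. If also $\|\xi\|\ge\delta/2$, then $\langle\bar G,\xi\rangle\le-c\delta^2$.*

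*Proof.* Applying $S^{-1}$ and rescaling $\delta$, we may take $U^*=U$. Use Lemma 2(a) with $x_i=|\xi_i|$, and put $x_*=x_e\vee x_{e'}$. Let
$$\mathcal E_t=\big\{T_e<t\le T_{e'},\ \big||V_e|-|V_{e'}|\big|\le\delta\big\}.$$
On $\mathcal E_t$, both $T_e$ and $T_{e'}$ are within $\delta+4x_*$ of $t$, so one of the two pairs lies in $M_t$. Also $e\in M_{|V_{e'}|}$ and $e'\in M_{|V_e|}$. The noiseless weights therefore satisfy
$$|\bar s_e|\le\int\Big[C\,\mathbb I(e\in M_t)+\delta^{-1}\mathsf E'\big\{\mathbb I(e'\in M_t)\,\mathbb I(e\in M_{|V_{e'}|})\big\}\Big]\nu(dt).$$
Minkowski's inequality and Lemma 2(a) give $\|\bar G\|\le C\delta$.

Put $L_e=V_e^\top\xi_e$. Symmetrization gives
$$\langle\bar G,\xi\rangle=-\frac{\delta^2}2\int\Gamma_t\,\nu(dt),\qquad\Gamma_t=\delta^{-3}\,\mathsf E(L_e-L_{e'};\ \mathcal E_t).$$
Consider any sequence of instances with $\epsilon_0\to0$, $\|\xi\|\ge\delta/2$ and $t_n\to t$ in $[0,1]$. We show that $\liminf\Gamma_{t_n}\ge0$, with strict inequality if $t_n\in[t_0,t_1]$.

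This suffices. Indeed, for small $\epsilon_0$ it gives $\Gamma_t\ge c$ on $[t_0,t_1]$ and $\Gamma_t\ge-c\kappa/2$ everywhere.

Pass to a subsequence as in Lemma 4. Fix a large $K$ that is not an atom of the law of $|v|$.

*The part $x_*\le K\delta$.* If $t=0$, this part tends to zero because $\Sigma_0=0$. If $t>0$, then (S.4) and Lemma 4(a) show that it tends to
$$\iint_K(\ell-\ell')\,\Phi\{(\ell-\ell')/t\}\,d\Sigma_t\,d\Sigma_t,\qquad\Phi(a)=\int_{a-1}^{a+1}z_+\,dz.$$
The subscript $K$ restricts all four values of $v$ to norm at most $K$. Since $\Phi(a)-\Phi(-a)=2a$, the limit equals
$$t^{-1}\iint_K(\ell-\ell')^2\,d\Sigma_t\,d\Sigma_t.\tag{S.8}$$

*The part $x_*>K\delta$.* We have $2L_e=|V_e|^2-T_e^2+|\xi_e|^2$. Hence, on $\mathcal E_{t_n}$,
$$2(L_e-L_{e'})\ge(T_{e'}^2-T_e^2)-C\delta-4x_*^2.\tag{S.9}$$
The first term is positive. To bound the others, let node $i$ attain $x_*$. Its pair has length within $\delta+4x_i$ of $t_n$, which has probability at most $Cx_i$ given $i$. Given this pair, the other pair lies in a set $M_y$, of probability at most $C\delta$. So the negative terms contribute to $\Gamma_{t_n}$ at most
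$$C\delta^{-2}\,\mathsf E\{x_i(\delta+x_i^2);\ x_i>K\delta\}\le C/K+o(1)$$
in absolute value, by (S.7).

Letting $K\to\infty$ proves $\liminf\Gamma_{t_n}\ge0$. By (S.8), the inequality is strict unless $\ell$ is constant.

*The remaining case.* Let $t_n\in[t_0,t_1]$ and let $\ell$ be constant. By Lemma 3(b), $v=(aI+\Theta)u+b$. Since $U$ is a nearest copy, $\langle\xi,(aI+\Theta)U+b\rangle=0$. This passes to the limit because $\|\xi/\delta\|\le1$, and gives $v=0$.

Apply Lemma 4(b), and discard from $\mathcal B$ the pairs with $x_i>2\epsilon_0$. By (S.1) and (S.7), this costs $o(\delta^2)$. Each remaining $e$ has $|V_e|=t+o(1)$. By (S.1) and (S.2), the pairs $e'$ with
$$\big|T_{e'}-|V_e|\big|\le\delta/2,\qquad x_{e'}\le\delta/4$$
have mass at least $c\delta$. For $K\ge2/c_1$, each such $e'$ has $(e,e')$ or $(e',e)$ in $\mathcal E_{t_n}$, and $|T_{e'}-T_e|\ge c_1x_i/4$.

The first term of (S.9) thus contributes at least $c\delta^{-2}\mathsf E(x_i\mathbb I_{\mathcal B})\ge c$, with $c$ independent of $K$. Taking $K$ large finishes the proof. ∎

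*Proof of Theorem 3.* By Lemma 6, there are constants $\eta,\gamma>0$ such that, under its hypotheses,
$$\|\xi+\eta\bar G\|\le(1-3\gamma)\delta.\tag{S.10}$$
To see this, expand the square if $\|\xi\|\ge\delta/2$, and use the triangle inequality otherwise. Next choose $\epsilon$ much smaller than $\gamma\epsilon_0$. The constant $C_0$ is chosen last.

*Noise.* Fix $\delta\ge b_n$ and a bounded $V$ within $\delta$ of a copy $SU$, with $S$ in a fixed compact set. For a configuration $\Delta$, we have $\langle G-\bar G,\Delta\rangle=Z(a)$, where
$$a_e=\frac1{2\delta}\mathsf E'\Big[(V_{e'}^\top\Delta_{e'}-V_e^\top\Delta_e)\,\mathbb I\big(\big||V_e|-|V_{e'}|\big|\le\delta\big)\Big].$$
By Lemma 2(a), the symmetric kernel $\delta^{-1}\mathbb I(\cdot)$ has bounded row averages. Hence $\mathsf Ea_e^2\le C\|\Delta\|^2$ and $|a_e|\le C\|\Delta\|_\infty$.

The norm $\max(\|\Delta\|/\delta_n,\|\Delta\|_\infty)$ on $\mathcal S^r$ has a unit ball with a $\frac12$-net of size at most $5^{r(D+1)}$. The supremum of a linear form over the ball is at most twice its maximum over the net.

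In each round, at most $\delta^{-C}C^D$ points of the rounding lattice lie within $C\delta$ of such copies $SU$, by a volume bound. There are at most $C^D$ possible sets $\mathcal D$, and $O(\log N)$ rounds. So all iterates that arise from these lattice points, together with the possible pilots, form a family of log-cardinality at most $CN\delta_n^2$. This family is determined by the covariates.

Apply (S.5) with $\theta=1$ and a union bound. With probability tending to one, every member of the family that is within $\delta$ of such a copy satisfies
$$|\langle G-\bar G,\Delta\rangle|\le C\delta_n(\|\Delta\|+\delta_n\|\Delta\|_\infty)\quad\text{for all }\Delta\in\mathcal S^r.\tag{S.11}$$

*Induction.* Let $V^k$ be the $k$th iterate, $U^k$ a nearest similar copy of $U$, and $\delta^{(k)}=2\epsilon(1-\gamma)^k$. Lemma 5 gives $\|V^0-S_0U\|\le\delta^{(0)}$. We show that
$$\|V^{k+1}-U^k\|\le\delta^{(k+1)}$$
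in every round that is executed.

If this holds in the earlier rounds, then $\|V^k-U^k\|\le\delta^{(k)}$ and $\|U^k-S_0U\|\le C\epsilon/\gamma$. On affine images of a regular design, the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent. So $U^k$ satisfies the bounds in Lemma 6, and $|U_i^k-V_i^0|\le\epsilon_0/2$ for $i\notin\mathcal O$. Since $V^k\in\mathcal D$, condition (S.7) holds once $C_0$ is large.

The set $\mathcal C$ contains a point within $C\delta_n$ of $U^k$. In (L), take the projection of $U^k$ onto $\mathcal D$, which moves only nodes of $\mathcal O$.

In (K), let $\Pi_D$ project onto the top $D$ eigenvectors. Then $U-\Pi_DU$ lists the values of the part of $f$ orthogonal to the top $D$ empirical principal directions in $\mathcal H$. Thus $\|U-\Pi_DU\|^2\le rB_0^2\hat\lambda_{D+1}$, and this residual is a $C$-Lipschitz function of $Y_i$. Since (P2) holds for every fixed radius, its sup norm tends to zero in probability. Writing $U^k=SU$, the point $S\Pi_DU$ therefore lies in $\mathcal C$.

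Let $V^+$ and $\bar V^+$ be the projections of $V^k+\eta G$ and $V^k+\eta\bar G$ onto $\mathcal C$. By (S.10) and nonexpansiveness,
$$\|\bar V^+-U^k\|\le(1-3\gamma)\delta^{(k)}+C\delta_n.$$
The difference $\Delta=V^+-\bar V^+$ lies in $\mathcal S^r$ and has $\|\Delta\|_\infty\le2\epsilon_0$. Firm nonexpansiveness gives $\|\Delta\|^2\le\eta\langle G-\bar G,\Delta\rangle$, so $\|\Delta\|\le C\delta_n$ by (S.11).

Rounding moves $V^+$ by at most $\gamma\delta^{(k)}$. Projecting onto $\mathcal D$, which contains $V^+$, does not increase this distance. Hence, for large $C_0$,
$$\|V^{k+1}-U^k\|\le(1-2\gamma)\delta^{(k)}+C\delta_n\le\delta^{(k+1)}.$$
The new iterate belongs to the family above, which completes the induction. At termination $\delta^{(k)}<C_0\delta_n$, and this proves the error bound.

*The rate in (K).* The top $m$ empirical principal directions minimize the mean squared residual of the $Y_i$. Hence $E\sum_{k>m}\hat\lambda_k\le\sum_{k>m}\lambda_k$. Taking $m=\lfloor D/2\rfloor$ gives $E\hat\lambda_{D+1}\le CD^{-2\alpha}$. ∎

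### S5. Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* In both parts we hide a uniform vector $\vartheta\in\{0,1\}^m$ in displacements of size $\varepsilon$ along the first coordinate vector $e_1$. Let $c_2$ be a small constant.

For (a), put $\lambda=N^{-1/(2\beta+p)}$ and $\varepsilon=c_2\lambda^\beta$. Place $m\asymp\lambda^{-p}$ disjoint cubes of side $\lambda$ in the half $\{x_1>a/2\}$ of the covariate space. Let $\psi_k\in[0,1]$ be a rescaled smooth bump that is supported inside the $k$th cube and equals one on its central part. Set
$$f_\vartheta(x)=(x_1,\dots,x_r)+\varepsilon\sum_k\vartheta_k\psi_k(x)e_1.$$
These maps have bounded Sobolev norm. They satisfy Assumption 1, because the perturbation is a diffeomorphism of $[0,a]^p$ with Jacobian in $[1/2,2]$. Since $N\le n^2$ and $\beta>p/2$, the number $n\lambda^p$ exceeds a positive power of $n$. So each central part contains of order $n/m$ nodes, with probability tending to one. We condition on such covariates.

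For (b), cut the range of the first coordinate into an even number of intervals of length $\varepsilon\asymp c_2(n\rho)^{-1/2}$. Then $U_i=U_i^0+\varepsilon\vartheta_ie_1$, where the parity $\vartheta_i$ of the interval is independent of $U_i^0$. Reveal all the $U_i^0$, and all the bits except the last $m=\lfloor n/2\rfloor$.

In both cases, the Kullback–Leibler divergence between the network laws for any two values of $\vartheta$ is at most $CN\varepsilon^2\le Cc_2^2m$. A Hamming ball of radius $m/4$ has prior mass at most $e^{-m/8}$. By Fano's inequality, for small $c_2$, no procedure recovers three quarters of the bits with probability above $1/4$.

Suppose now that $d(\hat V)<\zeta\varepsilon$ for a small constant $\zeta$, and let the similarity $S$ witness this. About half of the nodes have known positions. Using only these, choose a similarity $\tilde S$ whose truncated squared errors on them sum to at most $n\zeta^2\varepsilon^2$.

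For all but $2\zeta n$ of the known nodes, both $S\hat V_i$ and $\tilde S\hat V_i$ are within $\sqrt\zeta\varepsilon$ of $U_i$. With probability tending to one, any such set of nodes contains the vertices of a simplex of volume at least $c$. So the affine map $\tilde SS^{-1}$ moves points near $\Omega$ by at most $C\sqrt\zeta\varepsilon$. Hence $|\tilde S\hat V_i-U_i|\le C\sqrt\zeta\varepsilon$ for all but $\zeta n$ nodes.

Reading off the displacements, with a majority vote in each central part in (a), recovers all but $C\zeta m$ bits. For small $\zeta$, it follows that $P\{d(\hat V)<\zeta\varepsilon\}\le1/4+o(1)$ under the prior. ∎

*Proof of Proposition 2.* Under the covariance constraint, the objective equals
$$2r-2\rho\,E\big\{h(|f(X)-f(X')|)\,|g(X)-g(X')|^2\big\}.$$
By density, a maximizer over $\mathcal H^r$ is also a maximizer over $L^2(P_X)^r$. The span of its coordinates and the constants is therefore invariant under the bounded self-adjoint operator
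$$\mathcal T\varphi(x)=E\big[h(|f(x)-f(X')|)\{\varphi(x)-\varphi(X')\}\big].$$
If the maximizer were an affine image of $f$, the constraint would make the affine map invertible. Then
$$u\longmapsto\int e^{-|u-v|^2}(u-v)\,\mu(dv)=-\tfrac12\nabla\int e^{-|u-v|^2}\mu(dv)$$
would be affine on $\Omega$. This map is real analytic on $\mathbb R^r$ and vanishes at infinity, so it would vanish identically. That is impossible, because the last integral is positive and tends to zero at infinity. ∎

## References

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli* 23, 1663–1693.

Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *The Annals of Probability* 44, 2479–2506.

Beckman, F. S. and D. A. Quarles (1953). On isometries of Euclidean spaces. *Proceedings of the American Mathematical Society* 4, 810–815.

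Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

Cavanagh, C. and R. P. Sherman (1998). Rank estimators for monotonic index models. *Journal of Econometrics* 84, 351–381.

Dani, V., J. Díaz, T. P. Hayes, and C. Moore (2021). Reconstruction of random geometric graphs: Breaking the Ω(r) distortion barrier. arXiv:2107.14323.

de la Peña, V. H. and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *The Annals of Probability* 23, 806–816.

Fefferman, C., J. Marty, and K. Ren (2025). Recovering geodesic distances from noisy observations. arXiv:2511.13025.

Friesecke, G., R. D. James, and S. Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Communications on Pure and Applied Mathematics* 55, 1461–1506.

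Giraud, C., Y. Issartel, and N. Verzelen (2023). Localization in 1D non-parametric latent space models from pairwise affinities. *Electronic Journal of Statistics* 17. arXiv:2108.03098.

Goldberg, Y., A. Zakai, D. Kushnir, and Y. Ritov (2008). Manifold learning: The price of normalization. *Journal of Machine Learning Research* 9, 1909–1939.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35, 303–316.

Honoré, B. E. and J. L. Powell (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Huang, H., P. Jiradilok, and E. Mossel (2026). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

Jain, L., B. Mason, and R. Nowak (2017). Learning low-dimensional metrics. arXiv:1709.06171.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 234–248.

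Kalai, A. T. and R. Sastry (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Conference on Learning Theory*.

Kleindessner, M. and U. von Luxburg (2014). Uniqueness of ordinal embedding. In *Conference on Learning Theory*.

McPherson, M., L. Smith-Lovin, and J. M. Cook (2001). Birds of a feather: Homophily in social networks. *Annual Review of Sociology* 27, 415–444.

Niven, I. (1956). *Irrational Numbers*. Mathematical Association of America.

Shepard, R. N. (1962). The analysis of proximities: Multidimensional scaling with an unknown distance function. I. *Psychometrika* 27, 125–140.

Tatli, G., Y. Chen, B. Mason, R. Nowak, and R. K. Vinayak (2025). Metric learning in an RKHS. arXiv:2508.04476.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 1–230.

Wang, Y., M. Tang, and S. N. Lahiri (2020). Two-sample testing on latent distance graphs with unknown link functions. arXiv:2008.01038.

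Wang, Z., S. Zheng, and J. Zhao (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statistica Sinica*. doi:10.5705/ss.202025.0362.

Zhao, J., X. Liu, H. Wang, and C. Leng (2022). Dimension reduction for covariates in network data. *Biometrika* 109, 85–102.
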